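\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\prox}{\mathbf{prox}}

\begin{document}
\title{On the weak convergence of the proximal subgradient splitting
method: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of Bello Cruz's theorem on the weak
convergence of the proximal subgradient splitting method for the sum of two
nonsmooth convex functions in a Hilbert space. The hard part of the theorem
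is the convergence of the whole sequence of objective values under exogenous
stepsizes. We obtain it from one observation: each iterate is close in norm
to the best iterate of any late window of indices that ends with it. The
proof is self-contained and uses no auxiliary lemma on real sequences. It
also shows that the iterates tend to infinity in norm when there is no
solution.

\bigskip
\noindent{\bf Keywords:} Nonsmooth convex optimization; Proximal subgradient
splitting; Last iterate; Weak convergence.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 65K05, 90C25,
90C30.
\end{abstract}

\section{Introduction}

This paper is concerned with the convergence of a splitting method for the
problem
\begin{equation}\label{prob}
\min\; F(x):=f(x)+g(x)\quad\mbox{s.t.}\quad x\in\HH,
\end{equation}
in which $f,g:\HH\to\RR\cup\{+\infty\}$ are proper, convex and lower
semicontinuous on a real Hilbert space $\HH$, and
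$\dom(g)\subseteq\dom(f)$. Neither function is assumed differentiable. We
write $S_*$ for the set of solutions, which may be empty, and $s_*:=\inf F$
for the optimal value, which may be $-\infty$. Constrained minimization is
the case where $g$ is the indicator function of a closed convex set.

For $\alpha>0$ and $z\in\HH$, let $\prox_{\alpha g}(z)$ be the minimizer of
$\alpha g+\frac12\|\cdot-z\|^2$. It is characterized by
\begin{equation}\label{prox}
p=\prox_{\alpha g}(z)\quad\Longleftrightarrow\quad
\frac{z-p}{\alpha}\in\partial g(p).
\end{equation}
The \emph{Proximal Subgradient Splitting} (PSS) \emph{Method} follows each
subgradient step on $f$ with a proximal step on $g$. The main theorem of
Bello Cruz \cite[Theorems 2.6 and 2.7]{BC} treats normalized stepsizes built
from a square-summable, nonsummable sequence. It says that the lower limit of
the values $F(x^k)$ is always $s_*$. If $S_*\neq\emptyset$, the values
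converge and the iterates converge weakly to a solution; otherwise the
iterates are unbounded.

The statement on the lower limit has a short classical proof; see, for
instance, \cite{CL}. In finite dimensions little else is needed, because one
optimal accumulation point attracts the whole sequence. In a Hilbert space
one must show that \emph{all} weak accumulation points are optimal, and the
difficulty is to pass from the lower limit to the limit. The proof in
\cite{BC}, like that of Alber, Iusem and Solodov \cite{AIS} for the projected
subgradient method, does so in three steps. It shows that the gaps
$F(x^k)-s_*$, weighted by the stepsizes, are summable. It then bounds the
change of the gap in one iteration. Finally, it rules out infinitely many
crossings between two levels by means of interlaced subsequences. The last
step is a discrete relative of Barb\u{a}lat's lemma; see \cite{FW} for a
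direct proof of that lemma and \cite{Pis} for a recent stochastic version of
the step.

Our aim is to dispense with all three steps. We take the best of the iterates
$x^n,\dots,x^m$ as the reference point in the basic inequality of the method.
The initial distance then vanishes and all the objective terms have the same
sign, so $x^m$ is close to that point. Hence $F(x^m)$ cannot be much larger
than $F(x^n)$, and the lower limit is a limit. This is
Lemma~\ref{descent} below.

The use of earlier iterates as reference points comes from the literature on
last-iterate rates, in particular from Shamir and Zhang \cite{SZ}. Lin,
Rosasco, Villa and Zhou \cite{LRVZ} apply it to forward-backward splitting
through an identity for suffix averages. They require nonincreasing
stepsizes, which those of \cite{BC} need not be. Zamani and Glineur \cite{ZG}
use recursively weighted combinations of earlier iterates. Closest in spirit
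is the work of Beretta, Cesari, Colomboni and Paudice \cite{BCCP}, who also
compare the last iterate with the best one. They consider constant stepsizes
in $\RR^d$ and bound the difference of the two values by a linear
independence argument. To our knowledge, Lemma~\ref{descent} has not been
used before to prove weak convergence. The other ingredients are known, and
we prove them for completeness.

The subsection below fixes the hypotheses. Section~\ref{sec:pss} states the
method and proves the main theorem, followed by the two theorems of \cite{BC}
on Polyak stepsizes. Section~\ref{sec:final} closes with some comments.

\subsection{Assumptions and Preliminaries}

We work under the two hypotheses of \cite{BC}.

\medskip
\noindent{\bf A1.} The operator $\partial f$ is bounded on each bounded
closed subset of $\dom(g)$.

\noindent{\bf A2.} There is $\rho\ge0$ such that $g$ has a subgradient of
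norm at most $\rho$ at each point of $\dom(g)$.

\medskip
The word ``closed'' can be dropped from {\bf A1}. Indeed, {\bf A2} makes $g$
Lipschitz on its domain, so $\dom(g)$ is closed by lower semicontinuity.

We use the following textbook facts \cite{BauC}: weakly convergent sequences
are bounded, bounded sequences have weakly convergent subsequences, and lower
semicontinuous convex functions are weakly lower semicontinuous. A \emph{weak
accumulation point} is the weak limit of a subsequence. We also need Opial's
argument \cite{Op}.

\begin{fact}\label{opial}
Let $S\subseteq\HH$ be nonempty. If $(\|x^k-x\|)_{k\in\NN}$ converges for
each $x\in S$, and $S$ contains every weak accumulation point of
$(x^k)_{k\in\NN}$, then $(x^k)_{k\in\NN}$ converges weakly to a point of $S$.
\end{fact}
\begin{proof}
The sequence is bounded, so it suffices to show that any two weak
accumulation points $p,q$ coincide. The numbers
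$2\la x^k,p-q\ra=\|x^k-q\|^2-\|x^k-p\|^2+\|p\|^2-\|q\|^2$ converge. Hence
$\la p,p-q\ra=\la q,p-q\ra$, that is, $p=q$.
\end{proof}

\section{The Proximal Subgradient Splitting Method}\label{sec:pss}

The method of \cite{BC} is the following.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf PSS Method}

\smallskip
{\bf Initialization.} Choose $x^0\in\dom(g)$.

\smallskip
{\bf Iteration.} Given $x^k$, choose $u^k\in\partial f(x^k)$ and a stepsize
$\alpha_k>0$, and compute
\[
x^{k+1}=\prox_{\alpha_k g}(x^k-\alpha_k u^k).
\]
\end{minipage}}
\end{center}

By \eqref{prox}, the iterates stay in $\dom(g)$, and one may stop if
$x^{k+1}=x^k$ because then $x^k\in S_*$. As in \cite{BC}, we consider
infinite runs. Using {\bf A2}, fix $w^k\in\partial g(x^k)$ with
$\|w^k\|\le\rho$, and put
\[
v^k:=u^k+w^k\in\partial F(x^k).
\]
We first prove the basic inequality of the method, which is Lemma 2.1 of
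\cite{BC}.

\begin{lemma}\label{basic}
For every $k\in\NN$ and $x\in\dom(g)$,
\[
\|x^{k+1}-x\|^2+2\alpha_k\left[F(x^k)-F(x)\right]
\le\|x^k-x\|^2+\alpha_k^2\|v^k\|^2.
\]
\end{lemma}
\begin{proof}
Let $d:=x^k-x^{k+1}$, so that $d/\alpha_k-u^k\in\partial g(x^{k+1})$ by
\eqref{prox}. The subgradient inequalities
\begin{align*}
\la d/\alpha_k-u^k,\,x-x^{k+1}\ra&\le g(x)-g(x^{k+1}),\\
\la w^k,\,x^{k+1}-x^k\ra&\le g(x^{k+1})-g(x^k),\\
\la u^k,\,x-x^k\ra&\le f(x)-f(x^k)
\end{align*}
add up to $\la d,x-x^{k+1}\ra/\alpha_k-\la v^k,d\ra\le F(x)-F(x^k)$.
Therefore
\begin{align*}
\|x^{k+1}-x\|^2-\|x^k-x\|^2&=2\la d,x-x^{k+1}\ra-\|d\|^2\\
&\le2\alpha_k\left[F(x)-F(x^k)\right]+2\alpha_k\la v^k,d\ra-\|d\|^2,
\end{align*}
and $2\alpha_k\la v^k,d\ra-\|d\|^2\le\alpha_k^2\|v^k\|^2$.
\end{proof}

\subsection{Exogenous stepsizes}

Throughout this subsection,
\begin{equation}\label{exo}
\alpha_k=\frac{\beta_k}{\max\{1,\|u^k\|\}},\qquad\mbox{where}\quad
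\beta_k>0,\quad\sum_{k=0}^\infty\beta_k^2<+\infty,\quad
\sum_{k=0}^\infty\beta_k=+\infty.
\end{equation}
Then $\alpha_k\|v^k\|\le(1+\rho)\beta_k$, and the numbers
$r_n:=(1+\rho)\big(\sum_{k\ge n}\beta_k^2\big)^{1/2}$ decrease to $0$.
Summing Lemma~\ref{basic} gives, for all $n\le m$ and $x\in\dom(g)$,
\begin{equation}\label{sum}
\|x^m-x\|^2+2\sum_{k=n}^{m-1}\alpha_k\left[F(x^k)-F(x)\right]
\le\|x^n-x\|^2+r_n^2.
\end{equation}
The next lemma is the key step. It says that the method is almost a descent
method.

\begin{lemma}\label{descent}
If $n\le m$, then $F(x^m)\le F(x^n)+r_n\|v^m\|$.
\end{lemma}
\begin{proof}
Choose $j\in\{n,\dots,m\}$ with $F(x^j)$ smallest, and apply \eqref{sum} from
$j$ to $m$ with $x=x^j$. Every term of the sum is nonnegative, so
$\|x^m-x^j\|\le r_j\le r_n$. Hence
\[
F(x^m)\le F(x^j)+\la v^m,x^m-x^j\ra\le F(x^n)+r_n\|v^m\|.\qedhere
\]
\end{proof}

We can now prove the main theorem. It is Theorem 2.7 of \cite{BC}, with a
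stronger item {\bf(c)}.

\begin{theorem}\label{main}
Assume {\bf A1} and {\bf A2}. The iterates of the PSS Method with stepsizes
\eqref{exo} satisfy:
\begin{itemize}
\item[{\bf(a)}] $\liminf_{k\to\infty}F(x^k)=s_*$, also when $s_*=-\infty$.
\item[{\bf(b)}] If $S_*\ne\emptyset$, then $F(x^k)\to s_*$ and
$(x^k)_{k\in\NN}$ converges weakly to a point of $S_*$.
\item[{\bf(c)}] If $S_*=\emptyset$, then $\|x^k\|\to+\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Otherwise there are $x\in\dom(g)$, $\delta>0$ and $n\in\NN$ with
$F(x^k)-F(x)\ge\delta$ for all $k\ge n$. By \eqref{sum}, the iterates are
bounded and $\sum_k\alpha_k<+\infty$. Then $(u^k)_{k\in\NN}$ is bounded by
{\bf A1}, so $\sum_k\beta_k=\sum_k\alpha_k\max\{1,\|u^k\|\}<+\infty$,
contrary to \eqref{exo}.

\smallskip
For the other two items, consider any bounded subsequence $(x^m)_{m\in K}$.
By {\bf A1}, the number $M:=\sup_{m\in K}\|v^m\|$ is finite. Letting first
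$m$ and then $n$ tend to infinity in Lemma~\ref{descent}, and using
{\bf(a)}, we get
\begin{equation}\label{limit}
\limsup_{m\to\infty,\;m\in K}F(x^m)
\le\liminf_{n\to\infty}\left[F(x^n)+Mr_n\right]=s_*.
\end{equation}
Since $F$ is weakly lower semicontinuous, every weak accumulation point of
$(x^k)_{k\in\NN}$ lies in $S_*$.

\smallskip
{\bf(b)} For $x\in S_*$, inequality \eqref{sum} gives
$\|x^m-x\|^2\le\|x^n-x\|^2+r_n^2$ whenever $n\le m$. Thus the iterates are
bounded and $\limsup_m\|x^m-x\|\le\liminf_n\|x^n-x\|$, so these distances
converge. Now \eqref{limit} with $K=\NN$ gives $F(x^k)\to s_*$, and
Fact~\ref{opial} gives the weak convergence.

\smallskip
{\bf(c)} If $S_*=\emptyset$, there is no weak accumulation point, and hence
no bounded subsequence.
\end{proof}

\begin{remark}
Theorem 2.6 of \cite{BC} is also covered. It assumes that some $\bar x$
satisfies $F(\bar x)\le F(x^k)$ for all $k$. By {\bf(a)}, such a point is a
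solution, so $\{x:F(x)\le F(\bar x)\}=S_*$. Lemma~\ref{basic} gives the
quasi-Fej\'er inequality
$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+(1+\rho)^2\beta_k^2$ for every $x$ in this
set. By {\bf(b)}, $F(x^k)\to F(\bar x)$ and the iterates converge weakly to a
point of the set. These are the three assertions of that theorem.
\end{remark}

\subsection{Polyak stepsizes}

This subsection is independent of the previous one. For completeness, it
derives Theorems 2.10 and 2.13 of \cite{BC} together from Lemma~\ref{basic},
by Polyak's classical argument \cite{Pol}. Let $(s_k)_{k\in\NN}$ be a
nonincreasing sequence with limit $\tilde s$ and with $s_k\le F(x^k)$, and
take
\begin{equation}\label{polyak}
\alpha_k=\gamma_k\,\frac{F(x^k)-s_k}{(\|u^k\|+\|w^k\|)^2},
\qquad 0<\gamma\le\gamma_k\le2-\gamma.
\end{equation}
We keep the choice $\|w^k\|\le\rho$, on which the proofs in \cite{BC} also
rely. If the denominator vanishes, then $x^k\in S_*$ and the run ends. If
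$\alpha_k=0$, we put $x^{k+1}=x^k$, and Lemma~\ref{basic} remains true.

\begin{theorem}
Assume {\bf A1} and {\bf A2}. The iterates of the PSS Method with stepsizes
\eqref{polyak} satisfy:
\begin{itemize}
\item[{\bf(a)}] If $L:=\{x:F(x)\le\tilde s\}$ is nonempty, then
$(\|x^k-x\|)_{k\in\NN}$ is nonincreasing for each $x\in L$,
$F(x^k)\to\tilde s$, and $(x^k)_{k\in\NN}$ converges weakly to a point of
$L$.
\item[{\bf(b)}] If $S_*\neq\emptyset$ and $\tilde s<s_*$, then
$\inf_kF(x^k)\le s_*+\frac{2-\gamma}{\gamma}(s_*-\tilde s)$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $x\in\dom(g)$. Since $\alpha_k\|v^k\|^2\le(2-\gamma)[F(x^k)-s_k]$,
Lemma~\ref{basic} gives
\[
\|x^{k+1}-x\|^2\le\|x^k-x\|^2-\alpha_ke_k,\qquad
e_k:=\gamma\left[F(x^k)-s_k\right]+2\left[s_k-F(x)\right].
\]
Suppose that $e_k\ge0$ for all $k$. Then $\|x^k-x\|$ is nonincreasing and
$\alpha_ke_k\to0$. The denominators in \eqref{polyak} are bounded by
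{\bf A1}, so
\begin{equation}\label{product}
\left[F(x^k)-s_k\right]e_k\to0.
\end{equation}

{\bf(a)} For $x\in L$ we have $e_k\ge\gamma[F(x^k)-s_k]\ge0$. So the
distances are nonincreasing, and $F(x^k)\to\tilde s$ by \eqref{product}. All
weak accumulation points then lie in $L$, and Fact~\ref{opial} applies.

{\bf(b)} For $x\in S_*$ we have
$e_k\ge\gamma[F(x^k)-s_*]-(2-\gamma)(s_*-\tilde s)$. If the claimed bound
failed, then $\inf_ke_k>0$. By \eqref{product} we would have
$F(x^k)\to\tilde s<s_*$, which is impossible.
\end{proof}

\section{Final Remarks}\label{sec:final}

The proof of Theorem~\ref{main} evaluates the single inequality \eqref{sum}
at three reference points. A point below the lower limit of the values shows
that this lower limit is $s_*$. The best iterate of a window turns the lower
limit into a limit. A solution gives the convergence of distances needed in
Opial's argument.

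The derivation of \eqref{limit} uses the boundedness of the iterates only to
bound the subgradients. Hence, if $(u^k)_{k\in\NN}$ is bounded, for instance
if $f$ is Lipschitz on $\HH$, the stepsizes \eqref{exo} give $F(x^k)\to s_*$
even when problem \eqref{prob} has no solution.

\end{document}
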